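\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{{\rm cl}}

\title{The Price of a Single Coordinate-Wise Linear Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge $e^*$ can be removed from a network code at a cost of at most its capacity per source if it carries a coordinate-wise linear (CWL) function, that is, a group homomorphism of the source messages. Wei, Langberg, and Effros proved this and asked whether any one edge can always be made CWL without loss of rate, while all other edges remain arbitrary. We show that it cannot, and we measure the loss. On the instances of Blasiak, Kleinberg, and Lubetzky, the case that they left unresolved, one CWL edge costs a factor polynomial in the number of sources. Our main result concerns networks with a super-source, where edge removal is known to hold. If $e^*$ leaves the super-source, then three quarters of every achievable rate vector remains achievable, with vanishing error, when $e^*$ is required to be linear. We construct networks showing that $3/4$ is the best possible constant, even if $e^*$ may carry a piece-wise CWL function over any finite groups with subexponentially many pieces.
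\end{abstract}

\section{Introduction}

How much rate can a network lose when one edge $e^*$ of capacity $R_{e^*}$ is deleted? This is the {\em edge removal problem} \cite{ho,jalali}. The loss is at most $R_{e^*}$ per source when the code is linear, and also when all messages enter the network through a common super-source. Wei, Langberg, and Effros \cite{wei} showed that a condition on $e^*$ alone is enough. It suffices that $e^*$ carry a {\em coordinate-wise linear} (CWL) function, meaning a homomorphism with respect to some group structures on the source alphabets.

They then proposed a route to edge removal in general. Their {\em CWL statement} asserts that every code can be replaced by an equally good one in which a prescribed edge is CWL. Since the other edges are unrestricted, the insufficiency of linear codes does not refute it. Indeed, they verified it for the non-linear solutions of \cite{dfz,chan,connelly}. They left it open in general, and in particular for the instances of Blasiak, Kleinberg, and Lubetzky \cite{bkl}. A sequel \cite{wei2} leaves open even whether CWL functions on all edges achieve capacity.

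In this work, we disprove the CWL statement and ask what fraction of the rate survives when one edge must be CWL. In general networks no positive fraction is guaranteed. In super-source networks a constant fraction is guaranteed, and for edges leaving the super-source the best constant is exactly $3/4$. In particular, the CWL statement fails in a class of networks for which edge removal is a theorem.

The closest earlier results constrain the whole code. Chan and Grant \cite{chan} show that Abelian group codes can miss capacity, and \cite{bkl} gives a polynomial gap for codes that are linear over a single field. Our starting point is the product of Fano and non-Fano instances in \cite{bkl}. The rank inequalities used there depend on the characteristic, so they do not apply to groups such as $\mathbb{Z}_4^a\times\mathbb{Z}_3^b$. We use instead a robust form, for subgroups, of the fact that the Fano configuration forces exponent two while the non-Fano configuration forbids elements of order two \cite{matus,dfz2}. Related comparisons of linear, Abelian, and homomorphic schemes appear in secret sharing; see \cite{jafari} and the account in \cite{khazaei}.

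Section~\ref{sec:model} fixes the model and observes that non-Abelian groups yield no additional CWL functions.

In Section~\ref{sec:bkl}, we settle the case left open in \cite{wei}. Theorem~\ref{thm:bkl} shows that on the instance of \cite{bkl} with $m$ sources, making the broadcast edge CWL divides the symmetric rate by $m^{\Omega(1)}$.

In Section~\ref{sec:super}, we turn to super-source networks. Suppose that $e^*$ leaves the super-source and that its capacity is a fraction $t$ of the sum-rate. Theorem~\ref{thm:example} gives networks in which a CWL function on $e^*$ retains only a fraction $1-t+t^2+\eta$ of the sum-rate, for arbitrarily small $\eta>0$, however the other edges are coded. Theorem~\ref{thm:scheme} shows that a linear function always retains a fraction $1-t+t^2$ of the sum-rate and $3/4$ of each individual rate. For any other edge of a super-source network, it shows that $1/6$ of each rate can be retained.

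Section~\ref{sec:conc} lists what remains open. Two auxiliary lemmas and Theorem~\ref{thm:scheme} are proved in the Appendix.

\section{Model and definitions}\label{sec:model}

Logarithms are to base two, $\mathbf{1}$ is the all-ones vector, and $X_A=(X_i)_{i\in A}$. For subgroups $U_i$ of an Abelian group we write $U_A=\sum_{i\in A}U_i$. For a finite Abelian group $U$, let $2U$ and $U[2]$ be the image and kernel of $u\mapsto 2u$, so that $|U|=|2U|\,|U[2]|$.

An instance $\cI$ consists of a directed acyclic network with edge capacities $R_e>0$, a set $\cS$ of sources, and terminals that each demand some of the sources. An $(\epsilon,\bR,n)$ code has independent messages $X_i$, uniform on alphabets of size $|\cX_i|\ge 2^{nR_i}$. Each edge $e$ carries a function $X_e$ of the information at its tail, with values in an alphabet of size $|\cX_e|\le 2^{nR_e}$. The probability that some terminal errs is at most $\epsilon<1$. The map $X_\cS\mapsto X_e$ is the {\em global encoding function} of $e$. Edges whose capacity we do not specify are unlimited; in our examples, large finite capacities would do.

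We call $\cI$ a {\em super-source instance} if each source has a single outgoing edge, of unlimited capacity, to a common node $s_0$, from which all non-source nodes are reachable.

\begin{definition}[CWL functions \cite{wei}]
A function $\phi:\prod_{i\in\cS}\cX_i\to\cX_e$ is {\em CWL} if the sets $\cX_i$ and the image of $\phi$ admit group structures for which $\phi$ is a homomorphism from the direct product. It is {\em $K$-piece-wise CWL} if its domain can be split into $K$ sets, on each of which it agrees with a CWL function into $\cX_e$.
\end{definition}

Our piece-wise class contains that of \cite{wei}. The pieces may have any shape and may use different groups.

\begin{statement}[CWL statement \cite{wei}]\label{st:cwl}
If $\cI$ has an $(\epsilon,\bR,n)$ code, then for each edge $e^*$ it has an $(\epsilon,\bR,n)$ code in which the global encoding function of $e^*$ is CWL.
\end{statement}

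The capacity region $\cR(\cI)$ consists of the limits of rate vectors along sequences of codes with $\epsilon\to0$ and $n\to\infty$. Requiring the global encoding function of $e^*$ to be CWL gives $\cR_{\rm CWL}(\cI,e^*)$. Requiring it to be $\mathbb{F}_2$-linear gives $\cR_{\rm lin}(\cI,e^*)\subseteq\cR_{\rm CWL}(\cI,e^*)$.

\begin{lemma}\label{lem:abelian}
Every CWL function is CWL with respect to Abelian group structures on the same sets.
\end{lemma}

The proof is in the Appendix. Both of our converses start from the following setup. Take an $(\epsilon,\bR,n)$ code that is $K$-piece-wise CWL on $e^*$, and put
\[
\Delta=\log\frac{K}{1-\epsilon}.
\]
Some piece contains a set $\Omega$ of correctly decoded source vectors with $\Pr(\Omega)\ge2^{-\Delta}$. Let $Y$ be the CWL function of that piece, evaluated on all source vectors. By Lemma~\ref{lem:abelian}, there are homomorphisms $\phi_i$ of Abelian groups with
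\begin{equation}\label{eq:Y}
Y=\sum_{i\in\cS}\phi_i(X_i).
\end{equation}
Moreover, $H(Y)\le nR_{e^*}$, and $Y=X_{e^*}$ on $\Omega$.

\section{The instances of Blasiak, Kleinberg, and Lubetzky}\label{sec:bkl}

Let $\cP=\{1,2,3,12,13,23,123\}$ be the nonzero $0/1$ vectors of length three, named by their supports. They form the Fano matroid over $\mathbb{F}_2$ and the non-Fano matroid over any field of odd characteristic. The two matroids differ only on $\{12,13,23\}$, which has rank two in the first and rank three in the second.

Fix $L\ge1$, and let $\cQ=\cP^{2L}$ and $m=|\cQ|=49^L$. Assign the Fano matroid to the odd coordinates and the non-Fano matroid to the even ones. A {\em receiver} is a pair $(v,S)$ obtained as follows. Choose $v\in\cQ$ and, for each coordinate $j$, a circuit $C_j\ni v_j$ of its matroid. Then $S$ consists of all $u\neq v$ such that $u_j\in C_j$ at the first coordinate $j$ where $u$ and $v$ differ. This is the lexicographic power studied in \cite{bkl}.

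The instance $\cI_{L,0}$ has source set $\cQ$. Every source feeds the tail of an edge $e^*$ of capacity $16^L$. For each receiver $(v,S)$, a terminal is fed by the head of $e^*$ and by the sources in $S$, and demands $X_v$. For $C>0$, the instance $\cI_{L,C}$ has in addition an edge of capacity $C$ from each source to each terminal that demands it.

\begin{theorem}\label{thm:bkl}
There is an absolute constant $0<\gamma<1$ such that the following hold for all $L\ge1$ and $C\ge0$.
\begin{enumerate}[label=(\Alph*)]
\item $\cI_{L,C}$ has zero-error codes with rates tending to $(C+1)\mathbf{1}$.
\item Every $(\epsilon,\bR,n)$ code for $\cI_{L,C}$ that is $K$-piece-wise CWL on $e^*$ satisfies $\min_v R_v\le C+\gamma^{2L}+\Delta/n$.
\end{enumerate}
\end{theorem}

With $C=0$, this refutes Statement~\ref{st:cwl} on the instances of \cite{bkl}, by a factor $\gamma^{-2L}=m^{\Omega(1)}$. With $C$ large, it refutes the statement for an edge whose capacity is arbitrarily small compared with every source rate.

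\subsection{Random decoding orders}

Given an order of $\cP$ and one of the two matroids, call a point {\em free} if it is spanned by its predecessors. Exactly four points are free. For each matroid we need a distribution on orders that has full support and makes every point free with probability $4/7$.

For the Fano matroid, the uniform distribution works by symmetry. For the non-Fano matroid, use a uniform order with probability $45/46$. Otherwise, use a uniform order among those whose first three points lie in $\{1,2,3,123\}$. To check this, note that the two matroids have the same free points unless the order begins with the three points $12,13,23$. Under a uniform order, the expected number of non-free points among these three is therefore $9/7+1/35=46/35$. Under the mixture it is $9/7$. The symmetries of the non-Fano matroid are transitive on these three points and on the other four, so every point is non-free with probability $3/7$.

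Draw such an order independently for each of the $2L$ coordinates, and order $\cQ$ lexicographically. We call the result a {\em random decoding order}. Let $F\subseteq\cQ$ be the set of elements all of whose coordinates are free. With $\alpha=(16/49)^L$,
\begin{equation}\label{eq:marg}
|F|=\alpha m=16^L,\qquad \Pr(v\in F)=\alpha\quad(v\in\cQ).
\end{equation}
A free point is the last point of some circuit. Hence {\em every $v\in F$ has a receiver $(v,S)$ in which all elements of $S$ precede $v$.} Subscripts such as ${<}v$ and ${\ge}v$ refer to the decoding order.

\begin{lemma}\label{lem:key}
There is an absolute constant $0<\gamma<1$ with the following property. Let $(U_v)_{v\in\cQ}$ be subgroups of a finite Abelian group. For a random decoding order, let $z_v=\log|U_{\ge v}|-\log|U_{>v}|$. Then
\[
\E\sum_{v\in F}\sqrt{z_v}\le\gamma^L\sqrt{16^L\log|U_\cQ|}.
\]
\end{lemma}

The increments $z_v$ sum to $\log|U_\cQ|$, so with $\gamma=1$ this is the Cauchy--Schwarz inequality. The gain comes from the next lemma, which is proved in the Appendix. If $\rho$ is the rank function of either matroid, let $\rho^*(A)=|A|-3+\rho(\cP\setminus A)$. This is the number of free points in $A$ for any order that puts $A$ last.

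\begin{lemma}\label{lem:fano}
Let $(U_a)_{a\in\cP}$ be subgroups of a finite Abelian group, and suppose that $\big|\log|U_A|-d\rho^*(A)\big|\le\delta$ for all $A\subseteq\cP$. In the Fano case, $\log|2U_1|=O(\delta)$. In the non-Fano case, $\log|U_1[2]|=O(\delta)$. The implied constants are absolute.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
First let $L=1$. We may assume that $d=\frac1{16}\log|U_\cQ|$ is positive. Define $\xi\in[0,1]$ by $\E\sum_{v\in F}\sqrt{z_v}=16(1-\xi)\sqrt d$. For every order,
\[
\sum_{v\in F}(\sqrt{z_v}-\sqrt d)^2+\sum_{v\notin F}z_v=32d-2\sqrt d\sum_{v\in F}\sqrt{z_v},
\]
and the expectation of this quantity is $32d\xi$. Each pair of orders of $\cP$ has probability at least an absolute constant. Put $\delta=d\sqrt\xi$. Then, for {\em every} pair of orders, $z_v=d+O(\delta)$ on $F$ and $z_v=O(\delta)$ off $F$.

Putting $A$ last in the first coordinate and summing increments gives
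\[
\log|U_{A\times\cP}|=4d\rho^*_{\rm Fano}(A)+O(\delta).
\]
Putting the point $1$ last in the first coordinate and $A$ last in the second gives
\[
\log|U_{\{1\}\times A}|=d\rho^*_{\text{non-Fano}}(A)+O(\delta).
\]
Let $U=U_{(1,1)}$, a subgroup of $U_{\{1\}\times\cP}$. By Lemma~\ref{lem:fano}, the first estimate implies $\log|2U|=O(\delta)$ and the second implies $\log|U[2]|=O(\delta)$. But $\log|U|=d+O(\delta)$. Thus $d=O(d\sqrt\xi)$, and $\xi$ is bounded below by a positive absolute constant, which we call $1-\gamma$.

For $L>1$, write $v=(a,w)$ with $a\in\cP^2$, and let $\bar U_a=\sum_wU_{(a,w)}$. Fix the orders of the first two coordinates, and let $\bar z_a$ be the increments of the family $(\bar U_a)$. For fixed $a$, consider the images of the groups $U_{(a,w)}$ modulo $\bar U_{>a}$. Their increments are $z_{(a,w)}$, and their sum has order $2^{\bar z_a}$. By induction, each $a$ with two free coordinates contributes at most $\gamma^{L-1}\sqrt{16^{L-1}\bar z_a}$ in expectation. Now apply the case $L=1$ to $(\bar U_a)$.
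\end{proof}

\subsection{Proof of Theorem~\ref{thm:bkl}}

\begin{proof}
(A) We recall the code of \cite{bkl}. For a single matroid, view the seven messages as field elements, and broadcast their coset modulo the row space of the $3\times7$ representing matrix. A vector in the row space that vanishes on all but one point of a circuit vanishes on the whole circuit, so every receiver decodes. For $a$-bit messages, use $\mathbb{F}_{2^a}$ or an odd prime field of size between $2^a$ and $2^{a+1}$. The broadcast has at most $4(a+1)$ bits.

Apply this code along the last coordinate, then to the resulting words along the preceding coordinate, and so on. Receivers undo these steps in reverse \cite[Theorem~2.2]{bkl}. We obtain a map
\begin{equation}\label{eq:g}
g_a:(\{0,1\}^a)^\cQ\to\{0,1\}^{16^La+O_L(1)}
\end{equation}
such that $g_a(x)$ and $x_S$ determine $x_v$ for every receiver $(v,S)$. Take $a=n-O_L(1)$, and send $\lfloor nC\rfloor$ further bits of each source over the added edges.

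(B) Take $Y$ and $\Omega$ as in \eqref{eq:Y}, and let $U_v$ be the image of $\phi_v$. Then $z_v=I(X_v;Y|X_{<v})$ and $\log|U_\cQ|=H(Y)\le16^Ln$. By Lemma~\ref{lem:key}, there are a decoding order and an element $v\in F$ with $z_v\le\gamma^{2L}n$.

Given $(Y,X_{<v})$, the message $X_v$ is uniform on a coset of size $|\cX_v|2^{-z_v}$. On $\Omega$, some terminal recovers $X_v$ from $(Y,X_{<v})$ and one of at most $2^{nC}$ values on its added edge. Therefore $2^{-\Delta}\le2^{nC+z_v}/|\cX_v|$, which is the asserted bound.
\end{proof}

\section{Networks with a super-source}\label{sec:super}

Theorem~\ref{thm:bkl} does not carry over to super-source instances. There, an edge meant to provide side information can carry any function of all the messages. As soon as the rates drop, it has spare capacity for the non-linear information that $e^*$ may not send. We now determine how much this can help.

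\subsection{An example that loses a quarter of the rate}

\begin{theorem}\label{thm:example}
For every $t\in(0,1)$ and $\eta>0$, there is a super-source instance $\cI$ with some number $k$ of sources, and an edge $e^*$ of capacity $tk$ leaving the super-source, such that:
\begin{enumerate}[label=(\Alph*)]
\item $\cI$ has zero-error codes with rates tending to $\mathbf{1}$.
\item Every $(\epsilon,\bR,n)$ code for $\cI$ that is $K$-piece-wise CWL on $e^*$ satisfies
\[
\sum_{i\in\cS}R_i\le(1-t+t^2+\eta)k+O(\Delta/n),
\]
where the implied constant depends only on $\cI$.
\end{enumerate}
\end{theorem}

We place a copy of the receivers of Section~\ref{sec:bkl} at every internal node of a deep tree. By Lemma~\ref{lem:key}, the dependence that a CWL function creates at a node does almost nothing for the receivers there. They must be served from the spare capacity of the other edges, and these costs accumulate over the levels.

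\begin{proof}
Choose $L$ so that $\alpha=(16/49)^L$ and $\theta=\gamma^L$ satisfy $\alpha\le t$ and $\alpha+\theta\le\eta$. Let $D$ be the largest integer for which $\tau=1-(1-\alpha)^D$ is at most $t$. Then $\tau>t-\alpha$.

\emph{1) The instance:}
Take the complete tree of depth $D$ in which the children of each internal node are indexed by $\cQ$. Its $k=m^D$ leaves are the sources. We identify a node with the set $B$ of leaves below it. Its children are $B_v$ for $v\in\cQ$, and $B_A=\bigcup_{v\in A}B_v$.

Call a set of leaves {\em closed} if, for every internal node $B$ and every receiver $(v,S)$, it contains $B_v$ whenever it contains $B_S$. Let $\cl(A)$ be the smallest closed set containing $A$.

The super-source has $k+1$ outgoing edges, each ending at its own relay. One is $e^*$, of capacity $tk$. The others have capacity one, and we denote their messages by $V_i$ for $i\in\cS$. The relays feed two kinds of terminals.
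\begin{itemize}
\item For each $i\in\cS$, a terminal sees $V_i$ and demands $X_i$.
\item For each nonempty $A\subseteq\cS$, a terminal sees $(X_{e^*},V_A)$ and demands $X_{\cl(A)}$.
\end{itemize}

Suppose that a decoding order, with its set $F_\ell$, is given for each height $\ell=1,\dots,D$. Define $J(B)=B$ for a leaf, and
\[
J(B)=\bigcup_{v\notin F_\ell}J(B_v)
\]
for a node of height $\ell$. Then $|J(B)|=((1-\alpha)m)^\ell$. Each $v\in F_\ell$ has a receiver whose side information precedes it. Induction on the height, and then along the order, gives $B\subseteq\cl(J(B))$ and
\begin{equation}\label{eq:closure}
B_v\subseteq\cl\Big(\bigcup_{u<v,\ u\notin F_\ell}J(B_u)\Big)\qquad(v\in F_\ell).
\end{equation}

\emph{2) An unrestricted code:}
Fix any $D$ decoding orders. Let each source have $a$ bits, and set $V_i=X_i$. For each internal node $B$, send on $e^*$ the encoding \eqref{eq:g} of the $m$ words $X_{J(B_v)}$. The total length is
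\[
\sum_{\ell=1}^D\frac{k}{m^\ell}\,\alpha m\,((1-\alpha)m)^{\ell-1}a+O(1)=\tau ka+O(1).
\]
Thus some $a=n-O(1)$ meets all capacity constraints.

The pair $(X_{e^*},X_{J(B)})$ determines $X_B$. Indeed, the words $X_{J(B_v)}$ with $v\in F_\ell$ can be decoded one after another, and induction on the height then applies to each child. Consequently, for a receiver $(v,S)$, the pair $(X_{e^*},X_{B_S})$ determines first $X_{J(B_v)}$ and then $X_{B_v}$. Every terminal therefore decodes, which proves (A).

\emph{3) Conditioning on correct decoding:}
For (B), take $Y$ and $\Omega$ as in \eqref{eq:Y}. We use a change of measure, as in strong converse proofs (e.g., \cite{tyagi}). Write $H'$ for entropy under the source distribution conditioned on $\Omega$. Unprimed quantities refer to the uniform distribution. If a function $Z$ of $X_\cS$ is uniform on its range, then
\begin{equation}\label{eq:change}
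H(Z)-\Delta\le H'(Z)\le H(Z),
\end{equation}
because conditioning multiplies each probability by at most $2^\Delta$. This applies to $X_i$ and to every $(X_A,Y)$, since these are homomorphic images of $X_\cS$.

On $\Omega$, the message $X_i$ is a function of $V_i$. Hence
\begin{equation}\label{eq:leaf}
0\le H'(V_i|X_i)\le n-H(X_i)+\Delta .
\end{equation}

Now draw the $D$ decoding orders independently at random. For each node, define
\[
h(B)=H(X_B|Y),\qquad \sigma(B)=H'(V_{J(B)}|X_B,Y).
\]
The quantity $\sigma(B)$ measures the spare capacity that is left after $X_B$ has been delivered. Let $h_\ell$ and $s_\ell$ be the sums of $h(B)$ and of $\E\,\sigma(B)$ over the nodes of height $\ell$. By subadditivity and \eqref{eq:leaf},
\begin{gather}
k(n+\Delta)\ge h_0\ge\dots\ge h_D=H(X_\cS)-H(Y),\label{eq:h}\\
s_0+h_D\le kn-H(Y)+k\Delta.\label{eq:s0}
\end{gather}

\emph{4) The cost of one node:}
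Fix the orders and a node $B$ of height $\ell\ge1$. Let $T_v=X_{B_v}$ for $v\in F_\ell$, and let $T_v=(X_{B_v},V_{J(B_v)})$ otherwise. Then
\[
\sum_vH'(T_v|T_{<v},Y)=H'(X_B|Y)+\sigma(B).
\]
By \eqref{eq:closure} and correct decoding on $\Omega$, the terms with $v\in F_\ell$ vanish. Each other term is at most $H'(X_{B_v}|X_{B_{<v}},Y)+\sigma(B_v)$. Expanding $H'(X_B|Y)$ in the same order gives
\[
\sigma(B)\le\sum_{v\notin F_\ell}\sigma(B_v)-\sum_{v\in F_\ell}H'(X_{B_v}|X_{B_{<v}},Y).
\]
Put $z_v=I(X_{B_v};X_{B_{<v}}|Y)$. By \eqref{eq:change},
\begin{equation}\label{eq:node}
\sigma(B)\le\sum_{v\notin F_\ell}\sigma(B_v)-\sum_{v\in F_\ell}\big(h(B_v)-z_v\big)+O(\Delta).
\end{equation}

We next express the $z_v$ as increments of subgroups. Let $\Gamma$ and $\Gamma_v$ be the projections to $B$ and to $B_v$ of the kernel of the homomorphism \eqref{eq:Y}. Given $Y$, the vector $X_B$ is uniform on a coset of $\Gamma$. Let $U_v$ be the image of $\Gamma_v$ in $(\prod_u\Gamma_u)/\Gamma$. For $A\subseteq\cQ$, the kernel of $\prod_{v\in A}\Gamma_v\to U_A$ consists of the elements of $\Gamma$ supported on $B_A$. Therefore
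\[
\log|U_A|=\sum_{v\in A}h(B_v)-H(X_{B_A}|X_{B\setminus B_A},Y).
\]
It follows that $z_v=\log|U_{\ge v}|-\log|U_{>v}|$ and that $\log|U_\cQ|=\sum_vh(B_v)-h(B)$. The groups $U_v$ do not depend on the orders.

Let $b=m^{\ell-1}(n+\Delta)$. By \eqref{eq:leaf} we have $z_v\le b$, and so $z_v\le\sqrt{bz_v}$. Lemma~\ref{lem:key} now yields
\begin{equation}\label{eq:z}
\begin{aligned}
\E\sum_{v\in F_\ell}z_v&\le\theta\sqrt{\alpha mb\log|U_\cQ|}\\
&\le\frac\theta2\Big(\alpha mb+\sum_vh(B_v)-h(B)\Big).
\end{aligned}
\end{equation}

\emph{5) Summing over the levels:}
The value $\sigma(B_v)$ depends only on the orders below height $\ell$, so it is independent of $F_\ell$. Take expectations in \eqref{eq:node}, use \eqref{eq:marg} and \eqref{eq:z}, and sum over the $k/m^\ell$ nodes of height $\ell$. This gives
\[
s_\ell\le(1-\alpha)s_{\ell-1}-\alpha h_{\ell-1}+q_\ell+O(\Delta),
\]
where $q_\ell=\frac\theta2(\alpha kn+h_{\ell-1}-h_\ell)$. Since $h_{\ell-1}\ge h_D$,
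\[
s_\ell+h_D\le(1-\alpha)(s_{\ell-1}+h_D)+q_\ell+O(\Delta).
\]
In $\sum_\ell(1-\alpha)^{D-\ell}q_\ell$, the terms $\alpha kn$ form a geometric series. The differences $h_{\ell-1}-h_\ell$ are nonnegative and telescope. By \eqref{eq:h}, the sum is at most $\theta kn+O(\Delta)$. As $s_D\ge0$, iteration gives
\[
h_D\le(1-\tau)(s_0+h_D)+\theta kn+O(\Delta).
\]
Substituting \eqref{eq:h} and \eqref{eq:s0}, and then $H(Y)\le tkn$, we obtain
\begin{align*}
H(X_\cS)&\le(1-\tau)kn+\tau H(Y)+\theta kn+O(\Delta)\\
&\le\big(1-\tau(1-t)+\theta\big)kn+O(\Delta).
\end{align*}
Since $\tau>t-\alpha$ and $\alpha+\theta\le\eta$, this proves (B).
\end{proof}

\subsection{A matching coding scheme}

The example cannot be improved for any value of $t$.

\begin{theorem}\label{thm:scheme}
Let $\cI$ be a super-source instance, let $\bR\in\cR(\cI)$ be nonzero, and let $e^*$ be an edge.
\begin{enumerate}[label=(\Alph*)]
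\item If $e^*$ leaves the super-source and $t=\min\{1,R_{e^*}/\sum_iR_i\}$, then some $\bR'\in\cR_{\rm lin}(\cI,e^*)$ satisfies $\frac34R_i\le R_i'\le R_i$ for all $i$, and
\[
\sum_iR_i'\ge(1-t+t^2)\sum_iR_i.
\]
\item For every $e^*$, we have $\frac16\bR\in\cR_{\rm lin}(\cI,e^*)$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. When the sources play symmetric roles, it works as follows. For a fraction $t$ of the time, the messages cross $e^*$ uncoded, and its head evaluates the original function. This uses up the capacity of $e^*$. For the rest of the time, the super-source selects inputs on which the original function takes a prearranged value, as in \cite{ho,jalali}. This retains a fraction $1-t$ of the rate. The total is $t+(1-t)^2=1-t+t^2$.

\begin{corollary}\label{cor:main}
For a class of pairs $(\cI,e^*)$, let $\lambda$ be the largest constant such that $\lambda\cR(\cI)\subseteq\cR_{\rm CWL}(\cI,e^*)$ throughout the class.
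\begin{enumerate}[label=(\Alph*)]
\item For super-source instances and edges leaving the super-source, $\lambda=3/4$.
\item For super-source instances and arbitrary edges, $1/6\le\lambda\le3/4$.
\item For arbitrary instances and edges, $\lambda=0$.
\end{enumerate}
The same conclusions hold if CWL is replaced by $\mathbb{F}_2$-linear, or by $K$-piece-wise CWL with $K=2^{o(n)}$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:scheme}. For the upper bounds, use Theorem~\ref{thm:example} with $t=1/2$ and $\eta\to0$, and Theorem~\ref{thm:bkl} with $C=0$ and $L\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The CWL statement is false. It fails by a polynomial factor on the instances of \cite{bkl}, and by a worst-case factor of exactly $4/3$ for edges leaving a super-source. Neither non-Abelian groups, nor subexponentially many pieces, nor a fixed error probability below one removes these gaps. Our examples limit the CWL approach to edge removal; they are not counterexamples to edge removal itself. We have not optimized $\gamma$ or the size of the instances, and the network of Theorem~\ref{thm:example} has exponentially many terminals. The exact constant for arbitrary edges of a super-source network remains open.

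\begin{thebibliography}{99}
\bibitem{ho} T.~Ho, M.~Effros, and S.~Jalali, ``On equivalence between network topologies,'' in \emph{Proc. Allerton Conf.}, 2010.
\bibitem{jalali} S.~Jalali, M.~Effros, and T.~Ho, ``On the impact of a single edge on the network coding capacity,'' in \emph{Proc. ITA Workshop}, 2011, arXiv:1607.06793.
\bibitem{wei} F.~Wei, M.~Langberg, and M.~Effros, ``A local perspective on the edge removal problem,'' 2019, arXiv:1907.01133.
\bibitem{dfz} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{chan} T.~Chan and A.~Grant, ``Dualities between entropy functions and network codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{connelly} J.~Connelly and K.~Zeger, ``A class of non-linearly solvable networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
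\bibitem{bkl} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. FOCS}, 2011, arXiv:1108.2489.
\bibitem{wei2} F.~Wei, M.~Langberg, and M.~Effros, ``Towards an operational definition of group network codes,'' 2020, arXiv:2002.00781.
\bibitem{matus} F.~Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol.~203, 1999.
\bibitem{dfz2} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Unachievability of network coding capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{jafari} A.~Jafari and S.~Khazaei, ``On Abelian and homomorphic secret sharing schemes,'' \emph{J. Cryptology}, vol.~34, 2021.
\bibitem{khazaei} S.~Khazaei, ``Separating Abelian and homomorphic entropy cones,'' 2026, arXiv:2608.09543.
\bibitem{tyagi} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
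\bibitem{forney} G.~D. Forney, Jr., ``On the Hamming distance properties of group codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{osrb} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{fujishige} S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, 1980.
\end{thebibliography}

\appendix

\section*{I. Proof of Lemma~\ref{lem:abelian}}

Commutation arguments of this kind are familiar from the theory of group codes \cite{forney}.

\begin{proof}
Let $\phi$ be a homomorphism on $\prod_iG_i$, let $\phi_i$ be its restriction to the $i$th factor, and let $N_i=\phi_i(G_i)$. For $i\ne j$, the groups $N_i$ and $N_j$ commute elementwise. Hence the center $Z_i$ of $N_i$ is central in the image of $\phi$, and
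\begin{equation}\label{eq:center}
N_i\cap\prod_{j\ne i}N_j\subseteq Z_i.
\end{equation}
Choose a set $T_i$ of coset representatives for $Z_i$ in $N_i$. Write $\phi_i(x_i)=t_iz_i$ with $t_i\in T_i$ and $z_i\in Z_i$. All fibers of $\phi_i$ have the same size. We may therefore identify the set $G_i$ with $C_i\times T_i\times Z_i$, for some set $C_i$, so that $(t_i,z_i)$ are the last two coordinates of $x_i$. Give $C_i$ and $T_i$ cyclic group structures. Then
\[
\psi(x)=\Big((t_i)_{i\in\cS},\ \prod_iz_i\Big)
\]
is a homomorphism of Abelian groups.

Since $\phi(x)=\prod_it_i\prod_iz_i$, the value $\psi(x)$ determines $\phi(x)$. Conversely, suppose that $\phi(x)=\phi(x')$. By \eqref{eq:center}, we have $\phi_i(x_i')^{-1}\phi_i(x_i)\in Z_i$ for every $i$. Thus $x$ and $x'$ have the same representatives $t_i$, and hence the same product $\prod_iz_i$. So $\phi$ and $\psi$ have the same fibers. Transporting the group structure from the image of $\psi$ to that of $\phi$ finishes the proof.
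\end{proof}

\section*{II. Proof of Lemma~\ref{lem:fano}}

\begin{proof}
Call a cardinality or an index {\em small} if it is $2^{O(\delta)}$. For finite Abelian groups $G'\le G$, we have $|2G|\le[G:G']\,|2G'|$ and $|G[2]|\le[G:G']\,|G'[2]|$. It thus suffices to prove each assertion for a group isomorphic to a subgroup of small index in $U_1$.

\emph{1) Passing to rank three:}
We use character duality, as in \cite{jafari} and \cite[Proposition~17]{khazaei}. Let $\Lambda$ be the kernel of the summation map $\prod_aU_a\to U_\cP$, and let $\Lambda_A$ be its projection to the coordinates in $A$. The kernel of this projection is the kernel of summation on $\cP\setminus A$. Hence
\begin{align*}
\log|\Lambda_A|&=\sum_{a\in A}\log|U_a|-\log|U_\cP|+\log|U_{\cP\setminus A}|\\
&=d\rho(A)+O(\delta).
\end{align*}
Let $W_a$ be the group of characters of $\Lambda$ that factor through $\Lambda_a$, written additively. Then $W_A$ is the annihilator of the kernel of $\Lambda\to\Lambda_A$, so $\log|W_A|=d\rho(A)+O(\delta)$. It follows that
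\begin{equation}\label{eq:cap}
\log|W_A\cap W_B|=d\big(\rho(A)+\rho(B)-\rho(A\cup B)\big)+O(\delta).
\end{equation}
Also $W_1\cong\Lambda_1$, which has small index in $U_1$. Below, the subscripts $ij$ and $123$ denote single points of $\cP$.

\emph{2) Common coordinates:}
Let $G_0$ be the group of triples $(w_1,w_2,w_3)\in W_1\times W_2\times W_3$ whose sum lies in $W_{123}$. By \eqref{eq:cap}, $\log|G_0|\ge d-O(\delta)$. For $\{i,j,l\}=\{1,2,3\}$, every such triple satisfies
\[
w_i+w_j\in T_{ij}:=(W_i+W_j)\cap(W_l+W_{123}).
\]
By \eqref{eq:cap}, $\log|T_{ij}|=d+O(\delta)$. The sets $\{i,j,ij\}$ and $\{l,ij,123\}$ have rank two. So each of $W_i+W_j$ and $W_l+W_{123}$ meets $W_{ij}$ in a subgroup of small index in $W_{ij}$. Hence $W_{ij}\cap T_{ij}$ has small index in $W_{ij}$, and therefore also in $T_{ij}$. It follows that
\[
G=\{w\in G_0:\ w_i+w_j\in W_{ij}\text{ for all }i<j\}
\]
has small index in $G_0$.

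Let $G_1$ be the projection of $G$ to $W_1$. If $w\in G$ has $w_1=0$, then $w_2\in W_2\cap W_{12}$ and $w_3\in W_3\cap W_{13}$. Both groups are small. Thus $\log|G_1|\ge d-O(\delta)$, and $G_1$ has small index in $W_1$.

\emph{3) The Fano case:}
For $w\in G$,
\[
2w_1=(w_1+w_2)+(w_1+w_3)-(w_2+w_3).
\]
So $2G_1\subseteq W_1\cap(W_{12}+W_{13}+W_{23})$, which is small by \eqref{eq:cap}.

\emph{4) The non-Fano case:}
Map $w\in G[2]$ to $(w_1+w_2,\,w_1+w_3,\,w_2+w_3)$. The image consists of triples in $W_{12}\times W_{13}\times W_{23}$ with sum zero. Their number is small because $\{12,13,23\}$ has rank three. The kernel is also small, since its elements satisfy $w_1=w_2=w_3\in W_1\cap W_2$. Hence $G[2]$ is small. Finally,
\[
|G_1[2]|=|G_1/2G_1|\le|G/2G|=|G[2]|.\qedhere
\]
\end{proof}

\section*{III. Proof of Theorem~\ref{thm:scheme}}

We use the following result on random binning \cite[Theorem~1]{osrb}. Take $M$ independent copies of finite random variables $((X_i)_i,Z)$. Hash each $X_i^M$ to $\lfloor M\beta_i\rfloor$ bits by an independent, uniformly random function. Suppose that $\sum_{i\in A}\beta_i<H(X_A|Z)$ for every nonempty set $A$ of indices. Then, as $M\to\infty$, the joint law of the hashes and $Z^M$ approaches, in expected total variation, the law in which the hashes are jointly uniform and independent of $Z^M$.

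\begin{proof}
Edges entering $s_0$ may carry their messages uncoded, so assume that $e^*$ is not one of them. Start from a code of blocklength $n$ and error at most $\epsilon>0$ in a sequence approaching $\bR$. Restricting each source to a random subset of a given size preserves the expected error. We may thus assume that $X_i$ is uniform on $\{0,1\}^{w_i}$, where $w_i/n\to R_i$. We ignore sources with $w_i=0$. In this proof, $Y=X_{e^*}$ and $w(A)=\sum_{i\in A}w_i$.

\emph{1) Dividing the entropy of $Y$ among the sources:}
The function
\[
r(A)=H(Y|X_{\cS\setminus A})=H(Y,X_{\cS\setminus A})-w(\cS\setminus A)
\]
is monotone and submodular, with $r(\emptyset)=0$ and $r(\{i\})\le w_i$. Its base polytope consists of the vectors $b\ge0$ with $b(A)\le r(A)$ for all $A$ and $b(\cS)=H(Y)$. Following \cite{fujishige}, choose the base that minimizes $\sum_ib_i^2/w_i$. Put $t_i=b_i/w_i\in[0,1]$.

Call $A$ {\em tight} if $b(A)=r(A)$. By submodularity, tight sets are closed under unions and intersections. If $t_i<t_j$, then some tight set contains $i$ but not $j$; otherwise, moving a little weight from $b_j$ to $b_i$ would lower the objective. Hence every set of the form $\{i:t_i\le u\}$ is tight.

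\emph{2) The phase associated with a tight set $J$:}
Let $Z=(X_{\cS\setminus J},Y)$. For $A\subseteq J$,
\[
H(X_A|Z)=w(A)-r(J)+r(J\setminus A)\ge w(A)-b(A).
\]
The binning result therefore applies to the sources $i\in J$ with $b_i<w_i$, at rates $\beta_i=w_i-b_i-\zeta$ for any small $\zeta>0$. The other sources in $J$ send nothing in this phase.

The phase simulates $M$ uses of the original code. For $i\notin J$, the new message is $X_i^M$ itself. Using randomness shared with the head of $e^*$, the super-source draws $Y^M$ from its conditional law given $X^M_{\cS\setminus J}$. It then draws $X_J^M$ from its conditional law given $Z^M$ and given that the hashes equal the new messages of the sources in $J$. If this event has probability zero, it chooses arbitrarily.

By the binning result, the resulting law is within $o(1)$ in total variation of the law in which $X_\cS^M$ is uniform, and $Y^M$ and the new messages are computed from it. The head of $e^*$ can reproduce $Y^M$ from $X^M_{\cS\setminus J}$. So $e^*$ needs to carry only these uncoded messages, and all other edges run the original code. Per use, source $i$ conveys $w_i$ bits if $i\notin J$, and at least $(1-t_i)w_i-\zeta-o(1)$ bits if $i\in J$.

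\emph{3) The schedule for (A):}
Let $t'=\min\{1,nR_{e^*}/w(\cS)\}$, which tends to $t$. Let $\bar t=b(\cS)/w(\cS)\le t'$. If $t'=1$, use the phase $J=\emptyset$, which loses nothing. Otherwise, define $a_i\in[t_i,1]$ by
\[
1-a_i=(1-t_i)\frac{1-t'}{1-\bar t}.
\]
The sets $J_u=\{i:a_i\le u\}$, for $u\in[0,1]$, are tight because $a_i$ increases with $t_i$. Run the phase of each such set for a fraction of the uses equal to the measure of the values of $u$ that give it.

Source $i$ is uncoded for a fraction $a_i$ of the uses. The load on $e^*$ per use is therefore $\sum_ia_iw_i=t'w(\cS)\le nR_{e^*}$. Apart from $\zeta+o(1)$, source $i$ loses
\[
w_it_i(1-a_i)\le w_it_i(1-t_i)\le w_i/4
\]
bits per use. By concavity of $x(1-x)$, the total loss is
\[
\frac{1-t'}{1-\bar t}\sum_iw_it_i(1-t_i)\le(1-t')\,\bar t\,w(\cS)\le t'(1-t')w(\cS).
\]

\emph{4) The schedule for (B):}
Use the single phase $J=\{i:t_i\le1/2\}$. Then $w(\cS\setminus J)\le2H(Y)$. The messages on any cut separating $s_0$ from the tail of $e^*$ determine $Y$, and $nR_{e^*}\ge H(Y)$. By the max-flow min-cut theorem, there is a flow of value $H(Y)/n$ from $s_0$ whose paths all end with $e^*$. Routing $X^M_{\cS\setminus J}$ along it adds at most $2Mn+O(1)$ to the blocklength $Mn$. Apart from $\zeta+o(1)$, each source conveys at least $w_i/2$ bits per use. This gives the factor $1/6$.

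\emph{5) Vanishing error:}
In either schedule, let $M$ now be the total number of uses. With probability $1-o(1)$, the original decoders err in at most $2\epsilon M$ of them. A terminal demanding source $i$ then has a list of at most $2^{M+2\epsilon Mw_i}$ candidates for $X_i^M$, and hence for the new message of that source. A random $\mathbb{F}_2$-linear hash of the new message, of length $\lceil2M+2\epsilon Mw_i\rceil$, singles it out with probability at least $1-2^{-M}$. Forward all these hashes from $s_0$ along every edge downstream of it. This adds $O(M(1+\epsilon n))$ to the blocklength, a negligible fraction as $\epsilon\to0$ and $n\to\infty$.

Fix all the randomness so that the error is at most its mean. Edge $e^*$ then carries only message bits and linear hashes of messages, so its global encoding function is $\mathbb{F}_2$-linear. Let $M\to\infty$ and $\zeta\to0$, and then pass to a subsequence of the original codes along which the new rate vectors converge. This proves both parts.
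\end{proof}

\end{document}
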